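# Identifying Information-Transfer Delays by a Single Averaging Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The delay of an interaction between two processes is often estimated by scanning the source lag in a transfer entropy functional. Wibral and colleagues justified this procedure with a theorem: if a directly observed source drives a directly observed target through a single delay, the functional is maximal at that delay, even when the target feeds back to the source. Here we prove the theorem directly from the definition of transfer entropy. The forecast of the target made at a wrong lag is an average of the forecasts made at the true one, and one application of Jensen's inequality finishes the proof. No d-separation, chain rule or data processing theorem is used. The proof covers discrete, continuous and deterministic systems, including those with infinite information storage. It applies to all positive lags, and to all other lags at which feedback cannot yet have carried the predicted value back to the source. Examples show that this range cannot be enlarged and that the maximum need not be unique.

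## Introduction

Signals in neural circuits and other networks take time to travel, and these travel times must usually be inferred from recordings. A natural method is to shift the record of the source against that of the target, and to select the shift at which the source helps most in predicting the target. In this paper we give an elementary explanation of why the true delay is a best shift.

### Transfer Entropy and Earlier Proofs of Maximality

Let $X,Y$ be discrete-time random processes. We write $Y_t$ for the observation of the target at time $t$, and $\mathbf X_t,\mathbf Y_t$ for the states of the processes, such as delay embedding vectors. Building on Schreiber's transfer entropy [1], Wibral and colleagues [2] studied the functional

$$TE(u)=TE_{SPO}(X\to Y,u)=I(Y_t;\mathbf X_{t-u}\mid \mathbf Y_{t-1}). \tag{1}$$

A related multivariate measure appears in [3]. Theorem 1 of [2] states that $TE(u)$ is maximal when $u$ equals the interaction delay $\delta$. We know of two arguments for this in the literature:

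- The original proof [2] classifies paths in a causal graph to establish a d-separation and converts this into a Markov chain. It then applies the data processing theorem, subtracts the information storage $I(Y_t;\mathbf Y_{t-1})$, and applies the chain rule.
- Runge [4], in treating two coupling delays, expands a joint information term by the chain rule in two orders. Setting his two delays equal gives the shortest earlier proof known to us.

Both arguments introduce further information terms and rely on theorems that relate them. The proof below involves only the two transfer entropies being compared. Its tool, Jensen's inequality for an averaged likelihood ratio, is classical [5–7].

One point about the statement needs care. The final inequality of [2] (equation 15 there) is written without any restriction on the lag. With feedback it is false for source states far enough in the future, because these may contain a copy of $Y_t$. We prove it for all earlier source states and give a counterexample at the first excluded lag.

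## Results

### Transfer Entropy as a Comparison of Forecasts

Fix a time $t$, and consider two forecasts of $Y_t$:

- $q$, its conditional distribution given $\mathbf Y_{t-1}$;
- $p_u$, its conditional distribution given $(\mathbf Y_{t-1},\mathbf X_{t-u})$.

Let $r_u$ be their likelihood ratio, so that $p_u(dy)=r_u(y)\,q(dy)$. All three objects depend on the conditioning states, which we suppress in the notation. With $\varphi(r)=r\log r$ and $\varphi(0)=0$, the definition of the conditional mutual information in equation 1 reads

$$TE(u)=\mathbb E\int\varphi(r_u)\,dq, \tag{2}$$

and $TE(u)=\infty$ if no such ratio exists (see Methods). For discrete variables, $r_u=p(y_t\mid\mathbf y_{t-1},\mathbf x_{t-u})/p(y_t\mid\mathbf y_{t-1})$, and equation 2 is the usual sum (equation 17 of [2]).

### A Theorem on Maximality at the True Delay

In [2] the coupling is specified by a causal graph in which the target at time $t$ has the parents $\mathbf Y_{t-1}$ and $\mathbf X_{t-\delta}$. We write this out as a causal model in Pearl's sense [8]. We say that $X$ is *coupled to $Y$ with the single delay* $\delta\ge1$, *with feedback delay* $\gamma\ge0$, if for all $t$

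$$Y_t=f_t(\mathbf Y_{t-1},\mathbf X_{t-\delta},\eta_t),\qquad \mathbf X_t=g_t(\mathbf X_{\le t-1},\mathbf Y_{\le t-\gamma},\varepsilon_t). \tag{3}$$

Here $f_t,g_t$ are arbitrary measurable functions, and a subscript $\le s$ denotes the history up to time $s$. The noise $\eta_t$ is independent of the collection formed by all states before time $t$ and the source noises $\varepsilon_t,\varepsilon_{t+1},\dots$. Constant noises give deterministic dynamics. If there is no feedback, we omit $\mathbf Y$ from $g_t$ and put $\gamma=\infty$. Variables may take values in any standard Borel space, such as a countable set, $\mathbb R^d$ or $\mathbb R^{\mathbb N}$.

**Theorem 1** (Wibral et al. [2], with the range of lags made explicit). *Let $X$ be coupled to $Y$ with the single delay $\delta\ge1$ and feedback delay $\gamma$. Then*

$$TE(u)\le TE(\delta)\qquad\text{for every integer }u>-\gamma .$$

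*In particular, this holds for all positive lags whatever the feedback, and for all integer lags if there is no feedback.*

### Proof of Theorem 1

**Outline.** Let $\langle\cdot\rangle$ denote the average over $\mathbf X_{t-\delta}$ under its conditional distribution given $(\mathbf Y_{t-1},\mathbf X_{t-u})$. We show that $p_u=\langle p_\delta\rangle$, and then use the convexity of $\varphi$.

**The forecast at lag $u$ is an average.** The state $\mathbf X_{t-u}$ is a function of the states before time $t$ and the source noises $\varepsilon_t,\varepsilon_{t+1},\dots$. For $u\ge1$ it is itself such a state. For $u\le0$, iterate the source equation, which requires target states only up to time $t-u-\gamma<t$.

Hence $\eta_t$ is independent of $(\mathbf Y_{t-1},\mathbf X_{t-\delta},\mathbf X_{t-u})$. Given these three states, $Y_t=f_t(\mathbf Y_{t-1},\mathbf X_{t-\delta},\eta_t)$ therefore has a distribution that does not involve the third, namely $p_\delta$. Averaging out the second gives

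$$p_u=\langle p_\delta\rangle. \tag{4}$$

**Averaging cannot increase transfer entropy.** If $TE(\delta)=\infty$ there is nothing to prove. Otherwise $p_\delta=r_\delta\,q$. Since $q$ depends only on $\mathbf Y_{t-1}$, it stays fixed in the average, and equation 4 becomes $p_u=\langle r_\delta\rangle\,q$. Thus $r_u$ exists and equals $\langle r_\delta\rangle$. By Jensen's inequality,

$$TE(u)=\mathbb E\int\varphi\big(\langle r_\delta\rangle\big)\,dq\;\le\;\mathbb E\int\big\langle\varphi(r_\delta)\big\rangle\,dq=\mathbb E\int\varphi(r_\delta)\,dq=TE(\delta). \tag{5}$$

The exchanges of $\langle\cdot\rangle$ and $\int dq$ are allowed by Tonelli's theorem, because $r_\delta\ge0$ and $\varphi$ is bounded below. ∎

**Remarks.** (a) Stationarity was not used. For $u\ge1$ the source equation was not used either, which explains why feedback does no harm at positive lags.

(b) A causal graph can also be specified by requiring each node to be independent of its non-descendants given its parents. The proof covers this reading too. For $u>-\gamma$ the state $\mathbf X_{t-u}$ is a non-descendant of the target at time $t$, so equation 4 follows at once.

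(c) Equation 5 also identifies the ties. Suppose that $TE(\delta)<\infty$ and $u>-\gamma$. Since $\varphi$ is strictly convex, equality holds exactly when $r_\delta=\langle r_\delta\rangle$ almost everywhere. Thus $TE(u)=TE(\delta)$ if and only if $p_u=p_\delta$ almost surely.

(d) As in [2], the theorem concerns the states themselves and a single route from source to target. It makes no claim about noisy observations of the states, additional paths through a third process, or several forward delays. For the last of these, see [4].

### Limits of the Statement

Two test cases, worked out in Methods, show that the conclusion cannot be strengthened under these assumptions. In test case (I), $TE(-\gamma)>TE(\delta)$, for any choice of $\delta$ and finite $\gamma$. The range $u>-\gamma$ is therefore sharp. In test case (II), overlapping embedding vectors give $TE(\delta-1)=TE(\delta)>0$. Hence "maximal" must be understood non-strictly, as it is in equation 15 of [2].

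## Discussion

### Comparison to the Original Proof

The conditional independence that [2] obtains by d-separation is read off here from the update equations. The subsequent Markov chains, data processing theorem, subtraction and chain rule are together replaced by equation 5.

Removing the subtraction also closes a gap. The storage $I(Y_t;\mathbf Y_{t-1})$ can be infinite while every $TE(u)$ is finite, as in test case (III). Equation 13 of [2] then has $\infty-\infty$ on both sides, whereas equation 5 applies unchanged.

### Comparison to the Chain Rule Argument

For a single delay, the expansion in [4] becomes

$$
\begin{aligned}
I(Y_t;\mathbf X_{t-u},\mathbf X_{t-\delta}\mid\mathbf Y_{t-1})
&=TE(u)+I(Y_t;\mathbf X_{t-\delta}\mid\mathbf Y_{t-1},\mathbf X_{t-u})\\
&=TE(\delta)+I(Y_t;\mathbf X_{t-u}\mid\mathbf Y_{t-1},\mathbf X_{t-\delta}).
\end{aligned}
$$

The first remainder is nonnegative and the second vanishes. This is the textbook proof of the data processing theorem [9], in conditional form.

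That argument is brief because it takes the rules of mutual information as given. It needs the same conditional independence as our proof. It also needs the same convexity, since nonnegativity of the first remainder is Jensen's inequality for $\varphi$. In addition it needs three auxiliary information terms and two applications of the chain rule. For general variables, the chain rule is itself a theorem about likelihood ratios with respect to different reference distributions, some of which may fail to exist [10]. Our proof keeps the independence and the convexity and replaces the rest by the law of total probability. This is possible because both forecasts are measured against the same reference $q$.

One could also argue that conditioning reduces entropy, and subtract conditional entropies from $H(Y_t\mid\mathbf Y_{t-1})$. This requires finite discrete or differential entropies, and so does not cover test case (III).

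### Relation to Classical Convexity Arguments

Equation 5 is a direct proof of a conditional data processing inequality, and we claim no novelty for that inequality or for the technique. Convexity arguments for averaged likelihood ratios go back to Kullback and Leibler [5], Ali and Silvey [6], and Csiszár [7]. The comparison of forecasts by averaging is due to Blackwell [11] and DeGroot [12]. Jiao and colleagues [13] express the benefit of side information as a gap in Jensen's inequality and relate it to causality measures. Our contribution is to show that this one step suffices for the delay theorem.

No algebraic property of the logarithm was needed. Whenever $r_\delta$ exists, equation 5 holds for every convex $\varphi$ on $[0,\infty)$ that is bounded below, such as $|r-1|$ or $(r-1)^2$.

### Conclusion

Under coupling with a single delay, a source state that feedback from $Y_t$ has not reached helps to predict $Y_t$ only by helping to guess the state at the true delay. Its forecast is therefore an average of the forecasts at the true delay, and by convexity it cannot yield a larger transfer entropy.

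## Methods

### Definitions and Standard Tools

Conditional mutual information for standard Borel variables is defined as follows [10]. Let $P$ be the joint distribution of $(\mathbf Y_{t-1},\mathbf X_{t-u},Y_t)$. Let $Q$ be the distribution obtained by keeping the first two variables and drawing the third from $q$. Then the quantity in equation 1 is $\int\varphi(dP/dQ)\,dQ$ if the density $dP/dQ$ exists, and $\infty$ otherwise. This density is our $r_u$, which gives equation 2.

Apart from the existence of conditional distributions and the law of total probability, the proof uses two facts:

- *Tonelli's theorem.* Iterated integrals with respect to probability measures may be exchanged when the integrand is measurable and bounded below.
- *Jensen's inequality.* For integrable $R\ge0$ and convex $\varphi$, we have $\varphi(\mathbb ER)\le\mathbb E\varphi(R)$. For strictly convex $\varphi$, equality holds only if $R$ is almost surely constant.

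The integrability required in equation 5 holds because $\int\langle r_\delta\rangle\,dq=1$, so that $\langle r_\delta\rangle$ is finite almost everywhere.

### Test Cases

All three test cases are stationary and satisfy equation 3. States equal the scalar observations unless stated otherwise.

**(I) Binary feedback loop.** Let $Y_t=X_{t-\delta}+\eta_t \bmod 2$ and $X_t=Y_{t-\gamma}$, where the $\eta_t$ are independent bits equal to 1 with probability $1/4$. A stationary solution is obtained by letting $Y$ interleave $\delta+\gamma$ independent stationary binary Markov chains with flip probability $1/4$. Since $X_{t+\gamma}=Y_t$,

$$TE(-\gamma)=H(Y_t\mid Y_{t-1})>H(Y_t\mid Y_{t-1})-H(\eta_t)=TE(\delta).$$

**(II) Overlapping source states.** Let the $X_t$ be independent fair bits, let $Y_t=X_{t-\delta}$ with $\delta\ge2$, and take $\mathbf X_t=(X_t,X_{t-1})$. The bit $Y_t$ is independent of $Y_{t-1}$, and is a coordinate of both $\mathbf X_{t-\delta}$ and $\mathbf X_{t-\delta+1}$. Hence $TE(\delta)=TE(\delta-1)=\log2$.

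**(III) Infinite information storage.** Let the $X_t$ be independent fair bits, and let $Y_0$ be uniform on $[0,1)$ and independent of $X$. Define $Y$ at all other integer times by

$$Y_t=Y_{t-1}+\tfrac12X_{t-\delta}\bmod1.$$

Each $Y_t$ is uniform and independent of the whole process $X$. Given $Y_{t-1}$, observing $Y_t$ is equivalent to observing the fair bit $X_{t-\delta}$. Thus $TE(\delta)=\log2$, and $TE(u)=0$ for $u\ne\delta$. However, the pair $(Y_{t-1},Y_t)$ has uniform marginals and lies on finitely many line segments, a set of area zero. Therefore $I(Y_t;Y_{t-1})=\infty$.
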